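\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem~\ref{thm:contraction}}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}^\pi}
\newcommand{\Law}{\operatorname{Law}}

\title{Value-Distributional Contraction Without Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In model-based Bayesian reinforcement learning, uncertainty about the dynamics makes the value of a
policy a random variable. \citet{luis2023} propagate this uncertainty with a value-distributional
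Bellman operator and prove that it is a $\gamma$-contraction in the supremum $p$-Wasserstein distance
for every $p\in[1,\infty)$. Their proof imports the theory of optimal couplings. We prove the theorem
directly from the quantile definition of the distance, by applying the operator to the pointwise
minimum of two quantile functions, a device due to Crandall and Tartar. The proof consists of one
inequality and one integration, and the only theorem it uses is Tonelli's. It holds for any fixed
dependence between next-state values and needs no moment or acyclicity assumptions. We also give a
choice of dependence for which the fixed point is the posterior value distribution, and show that
other natural choices can have a different fixed point.
\end{abstract}

\section{Introduction}
A reinforcement learning (RL) agent with finite data does not know which Markov decision process (MDP)
it acts in. Bayesian RL describes this ignorance by a posterior over transition functions, and each
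transition function assigns its own value to a policy. To estimate the resulting distribution of
values by dynamic programming, \citet{luis2023} define a Bellman operator on distributions. Their main
theorem says that this operator contracts the supremum $p$-Wasserstein distance by the discount
factor.

The distance in that theorem is defined as the $L^p$ distance between quantile functions. The known
proof leaves this definition at once. It invokes the transport formula, which expresses the distance
as a minimum over couplings, selects an optimal coupling at every state, and bounds the cost of the
updated coupling by Jensen's inequality. In this paper we show that none of these three steps is
needed. On quantile functions the operator preserves order, turns a shift by $c$ into a shift by
$\gamma c$, and acts on means as an ordinary Bellman operator. These properties already force the
contraction.

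\paragraph{Our contribution.}
We give a self-contained proof of the contraction theorem, for all $p\in[1,\infty)$ and with the
constant $\gamma$ (Theorem~\ref{thm:contraction}). The transport formula becomes a consequence of the
theorem rather than an ingredient (Remark~\ref{rem:transport}). The original definition of the operator
leaves the joint law of next-state values unspecified, so we treat every fixed choice at once. For one
choice we also recover convergence to the posterior value distribution, without Banach's theorem
(Corollary~\ref{cor:convergence}).

\subsection{Related work}
\paragraph{Distributional RL.}
Wasserstein contraction for return distributions is due to \citet{bellemare2017}. The proof of
\citet{luis2023}, which is the work closest to ours, adapts coupling arguments of \citet{amortila2020}
and \citet{bellemare2023}. Recent treatments of related operators use optimal couplings
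\citep{kaya2026}, shared noise \citep{xu2026} or Kantorovich duality \citep{kuang2026}. Monotonicity of
the return-distributional operator was established by \citet{rowland2018}, who use it to analyze
stochastic approximation. Outside RL, maps given by randomly weighted sums are called smoothing
transforms, and \citet{alsmeyer2013} surveys their contraction properties.

\paragraph{Order-Preserving Maps.}
The technique we use is classical. \citet{blackwell1965} derives contraction in the supremum norm from
monotonicity and discounting. \citet{crandall1980} show, by comparing two functions with their
pointwise maximum, that a map preserving order and integrals is nonexpansive in $L^1$; rearrangement is
one of their examples. The passage from the truncations $(x-t)_+$ to other convex functions appears in
\citet{brezis1973} and \citet{benilan1991}. We claim none of these ideas. Applied to rearrangement,
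they give a short proof of the transport formula. Our observation is that they apply with the same
effort to the Bellman operator itself, which makes the rest of the coupling proof unnecessary. We do
not know of an earlier proof of the theorem along these lines.

\section{Background \& Notation}
We write $\mathcal{P}(\R)$ for the Borel probability distributions on $\R$, and $x_+=\max(x,0)$.
Integrals of non-negative functions, and hence distances, may be infinite.

\subsection{Markov Decision Processes and Bayesian RL}
Fix an MDP with finite state and action spaces $\St$ and $\mathcal{A}$, a known reward $r(s,a)$, a
discount $\gamma\in[0,1)$ and a policy $\pi$. The transition function $P$ is random, with the posterior
as its law. Put
\[
  r^\pi(s)=\sum_a\pi(a\mid s)r(s,a),\qquad
  P^\pi(s'\mid s)=\sum_a\pi(a\mid s)P(s'\mid s,a),\qquad
  \bar P=\E[P^\pi].
\]
Both $P^\pi$ and $\bar P$ are stochastic matrices. The random value function
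\begin{equation}\label{eq:value}
  V^\pi=\sum_{h\ge0}\gamma^h(P^\pi)^h r^\pi
\end{equation}
is bounded and satisfies $V^\pi=r^\pi+\gamma P^\pi V^\pi$. The value distribution function
$\mu^\pi\in\mathcal{P}(\R)^\St$ is given by $\mu^\pi(s)=\Law(V^\pi(s))$.

\subsection{Quantile Functions}
A distribution or real random variable with cumulative distribution function $F$ has the quantile
function $F^{-1}:(0,1)\to\R$, characterized by $F^{-1}(\tau)\le x\iff\tau\le F(x)$. As in
\citet{luis2023}, the $p$-Wasserstein distance and its supremum version are defined by
\begin{equation}\label{eq:wasserstein}
  w_p^p(\nu,\nu')=\int_0^1\bigl|F_\nu^{-1}-F_{\nu'}^{-1}\bigr|^p\,d\tau,
  \qquad
  \bar w_p(\mu,\mu')=\max_{s\in\St}w_p(\mu(s),\mu'(s)).
\end{equation}

If $Z$ is a real random variable and $\xi$ is an independent uniform variable on $(0,1)$, then
$U=F_Z(Z-)+\xi\,(F_Z(Z)-F_Z(Z-))$ is uniform on $(0,1)$ and $F_Z^{-1}(U)=Z$ almost surely
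\citep{ruschendorf2009}. We call $U$ the \emph{rank} of $Z$, and always take $\xi$ independent of all
other variables. This fact is not used in the proof of Theorem~\ref{thm:contraction}.

\section{The Value-Distributional Bellman Operator}
In this section we specify the operator, state the theorem and draw its consequences. The proof of the
theorem is in Appendix~\ref{app:proofs}.

Given $\mu\in\mathcal{P}(\R)^\St$, \citet{luis2023} take values $V(s')\sim\mu(s')$, each independent of
$P^\pi(s'\mid s)$, and let $(\T\mu)(s)$ be the law of the backup
$r^\pi(s)+\gamma\sum_{s'}P^\pi(s'\mid s)V(s')$. For this to define an operator, one has to say how the
values are drawn jointly.

\begin{example}[Marginals Do Not Determine the Backup]\label{ex:marginals}
Let $\gamma>0$, and let $s$ have reward zero and two successors, each with known probability $1/2$. For
a fair coin $Z\in\{0,1\}$, the successor values $(Z,Z)$ and $(Z,1-Z)$ have the same marginals. Their
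backups are $\gamma Z$ and $\gamma/2$. Inputs at distance zero thus give outputs at positive distance,
so no contraction holds if the dependence may change freely between inputs.
\end{example}

We therefore hold the dependence fixed, but otherwise leave it arbitrary.

\begin{definition}\label{def:operator}
A \emph{sampling scheme} is a family $(U_{s'})_{s'\in\St}$ of uniform variables on $(0,1)$, defined on
the same probability space as $P$, such that $U_{s'}$ is independent of $P^\pi(s'\mid s)$ for each pair
$s,s'$. The backup of a family $q=(q_{s'})_{s'\in\St}$ of measurable functions $(0,1)\to\R$ is
\begin{equation}\label{eq:backup}
  B_s q=r^\pi(s)+\gamma\sum_{s'}P^\pi(s'\mid s)\,q_{s'}(U_{s'}).
\end{equation}
The operator of the scheme is $(\T\mu)(s)=\Law(B_sq)$, where $q_{s'}=F^{-1}_{\mu(s')}$.
\end{definition}

Every random vector $V$ satisfying the independence hypothesis of \citet{luis2023} arises in this way:
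take $U_{s'}$ to be the rank of $V(s')$. Three cases deserve names. In each, $U$ is independent of $P$.
\begin{itemize}
\item \emph{Independent sampling.} The $U_{s'}$ are independent, so the backup is applied to the
  product of the laws $\mu(s')$.
\item \emph{Common sampling.} The $U_{s'}$ are all equal. This corresponds to the quantile-regression
  algorithm of \citet{luis2023}, which uses one quantile index for all next states.
\item \emph{The mixture operator.} Their per-state equation mixes the laws of $r^\pi(s)+\gamma V(s')$
  with weights $\bar P(s'\mid s)$. This is \eqref{eq:backup} with $P^\pi(s'\mid s)$ replaced by
  $\mathbf{1}\{S'_s=s'\}$, where $S'_s\sim\bar P(\cdot\mid s)$ is independent of $U$. These indicators
  form another random stochastic matrix with mean $\bar P$, so the theorem below covers this case too.
\end{itemize}

\begin{theorem}\label{thm:contraction}
For any random stochastic matrix $P^\pi$, any sampling scheme, any $p\in[1,\infty)$ and all
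$\mu,\mu'\in\mathcal{P}(\R)^\St$,
\[
  \bar w_p(\T\mu,\T\mu')\le\gamma\,\bar w_p(\mu,\mu').
\]
\end{theorem}

The idea is to lower the quantiles of $\mu$ until they exceed those of $\mu'$ by at most $t/\gamma$.
This removes all excess above $t$ between the output quantiles. The total excess is therefore at most
the drop in the mean of the backup, which is computed by linearity. Integrating over $t$ gives the
$p$-th power.

\begin{remark}[Comparison with the Coupling Proof]\label{rem:transport}
The first step of the coupling proof is the inequality
\begin{equation}\label{eq:transport}
  w_p(\Law(X),\Law(Y))\le\bigl(\E|X-Y|^p\bigr)^{1/p}
  \qquad\text{for all real random variables }X,Y,
\end{equation}
which is the nontrivial half of the transport formula. That proof is short once \eqref{eq:transport} is
granted. However, \eqref{eq:transport} is itself a limiting case of Theorem~\ref{thm:contraction}. Let
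$\gamma>0$, and let $s$ have reward zero and two successors with known probabilities $\varepsilon$ and
$1-\varepsilon$. Sample these by the ranks of $Y$ and $X-Y$, and compare the values
$\bigl(\frac{Y}{\varepsilon},\frac{X-Y}{1-\varepsilon}\bigr)$ and
$\bigl(\frac{Y}{\varepsilon},0\bigr)$, with zero at all other states. The backups are $\gamma X$ and
$\gamma Y$, so the theorem gives \eqref{eq:transport} as $\varepsilon\to0$. The coupling proof thus
reduces the theorem to one of its own cases and cites that case. Our proof does the work of that case
only, and obtains the whole theorem from it.
\end{remark}

Contraction holds for every scheme, but the fixed point depends on the scheme. To obtain $\mu^\pi$ we
use two assumptions, both contained in those of \citet{luis2023}.

\begin{assumption}[Independent Parameters]\label{as:independent}
The random vectors $P(\cdot\mid s,a)$, for $(s,a)\in\St\times\mathcal{A}$, are mutually independent.
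\end{assumption}

\begin{assumption}[No Cycles]\label{as:acyclic}
There is a state $s_T$ such that, almost surely, $s_T$ is absorbing and its loop is the only cycle in
the transition graph of $P$.
\end{assumption}

Under these assumptions $V^\pi(s')$ is independent of $P^\pi(s'\mid s)$
(Lemma~\ref{lem:independence}). The ranks of the variables $V^\pi(s')$ therefore form a sampling
scheme, which we call the \emph{posterior scheme}.

\begin{corollary}\label{cor:convergence}
Under Assumptions~\ref{as:independent} and~\ref{as:acyclic}, let $\T$ be the operator of the posterior
scheme. If $\mu_0$ has bounded support and $\mu_{k+1}=\T\mu_k$, then for every $p\in[1,\infty)$,
\[
  \bar w_p(\mu_k,\mu^\pi)\le\gamma^k\,\bar w_p(\mu_0,\mu^\pi)\longrightarrow0 .
\]
Moreover, $\mu^\pi$ is the only fixed point of $\T$ with bounded support.
\end{corollary}

\begin{proof}
For $q_{s'}=F^{-1}_{\mu^\pi(s')}$ we have $q_{s'}(U_{s'})=V^\pi(s')$ almost surely. Hence
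$B_sq=V^\pi(s)$ and $\T\mu^\pi=\mu^\pi$. Applying Theorem~\ref{thm:contraction} $k$ times gives the
bound, and $\bar w_p(\mu_0,\mu^\pi)$ is finite because both supports are bounded. If $\mu_0$ is a fixed
point, the bound forces $\mu_0=\mu^\pi$.
\end{proof}

The posterior scheme is built from $V^\pi$, so the corollary is not an algorithm. \citet{luis2023}
state their convergence corollary without naming a scheme. The next example shows that it needs such a
qualification.

\begin{example}[Shared Successors]\label{ex:fixed}
Let $\gamma>0$ and take a single action. From $s_0$ the agent moves to $x_1$, $x_2$ or $y_1$, each with
probability $1/3$. Both $x_1$ and $x_2$ lead to $x$, and $y_1$ leads to $y$. From $z\in\{x,y\}$ the
agent moves to $g$ with probability $\theta_z$ and to $b$ otherwise, where $\theta_x,\theta_y$ are
independent and uniform on $(0,1)$. Both $g$ and $b$ lead to $s_T$. The reward is one at $g$ and zero
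elsewhere. Both assumptions hold, and
\[
  V^\pi(s_0)=\gamma^3(2\theta_x+\theta_y)/3
\]
has variance $5\gamma^6/108$. Any fixed point is a point mass at zero at $s_T$, and is then determined
by backward substitution. At $s_0$ it is the law of $\gamma^3W$, where $W$ is an average of three
independent uniforms under independent sampling, a single uniform under common sampling, and a fair
coin under the mixture operator. The variances are $3$, $9$ and $27$ times $\gamma^6/108$. All three
operators are contractions, and none of them fixes $\mu^\pi$.
\end{example}

\section{Conclusions}
The value-distributional Bellman operator contracts every supremum $p$-Wasserstein distance because it
is monotone, discounts shifts and averages means. A classical truncation argument turns these
properties into the theorem without optimal transport. The argument is indifferent to which dependence
between next-state values is fixed. That choice matters only for the identity of the fixed point.

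\appendix
\section{Theory Proofs}\label{app:proofs}

\begin{restated}
For any random stochastic matrix $P^\pi$, any sampling scheme, any $p\in[1,\infty)$ and all
$\mu,\mu'\in\mathcal{P}(\R)^\St$, we have $\bar w_p(\T\mu,\T\mu')\le\gamma\,\bar w_p(\mu,\mu')$.
\end{restated}

\begin{proof}
Unmarked integrals are over $\tau\in(0,1)$. If $Y\le X$ are real random variables, then $F_X\le F_Y$,
and so
\begin{equation}\label{eq:ordered}
  F_Y^{-1}\le F_X^{-1}
  \qquad\text{and}\qquad
  \int\bigl(F_X^{-1}-F_Y^{-1}\bigr)=\E[X-Y].
\end{equation}
Indeed, the sets $\{F_Y^{-1}\le x<F_X^{-1}\}$ and $\{Y\le x<X\}$ both have measure $F_Y(x)-F_X(x)$, and
we integrate over $x\in\R$ using Tonelli's theorem.

Assume $\gamma>0$, since otherwise $\T$ is constant. Fix $s$, let $q,q'$ be the families of quantile
functions of $\mu,\mu'$, and for any family $f$ write $Tf$ for the quantile function of $B_sf$. For
$t\ge0$ put
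\[
  m=\min(q,\;q'+t/\gamma).
\]
The weights in \eqref{eq:backup} are non-negative and sum to one, so $B_sm\le B_sq$ and
$B_sm\le B_sq'+t$. By \eqref{eq:ordered}, $Tm\le\min(Tq,\,Tq'+t)$, and therefore
\begin{equation}\label{eq:key}
\begin{aligned}
  \int(Tq-Tq'-t)_+
  &\le\int(Tq-Tm)
  =\E[B_sq-B_sm]\\
  &=\sum_{s'}\bar P(s'\mid s)\int(\gamma q_{s'}-\gamma q'_{s'}-t)_+ .
\end{aligned}
\end{equation}
The last step uses $\gamma(q-m)=(\gamma q-\gamma q'-t)_+$ and the independence of $U_{s'}$ and
$P^\pi(s'\mid s)$.

If $p=1$, set $t=0$. If $p>1$, integrate \eqref{eq:key} against $p(p-1)t^{p-2}\,dt$, using Tonelli's
theorem and $x_+^p=\int_0^\infty(x-t)_+\,p(p-1)t^{p-2}\,dt$. In both cases
\[
  \int(Tq-Tq')_+^p\le\gamma^p\sum_{s'}\bar P(s'\mid s)\int(q_{s'}-q'_{s'})_+^p .
\]
Add the same inequality with $q$ and $q'$ exchanged. By definition \eqref{eq:wasserstein}, the sum
reads
\[
  w_p^p\bigl((\T\mu)(s),(\T\mu')(s)\bigr)
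  \le\gamma^p\sum_{s'}\bar P(s'\mid s)\,w_p^p\bigl(\mu(s'),\mu'(s')\bigr).
\]
The right side is at most $\gamma^p\,\bar w_p^p(\mu,\mu')$, and $s$ was arbitrary.
\end{proof}

\begin{remark}
Definition~\ref{def:operator} excludes nothing that the original proof covers. That proof backs up
random vectors $V,V'$ for which each pair $(V(s'),V'(s'))$ is independent of $P^\pi(s'\mid s)$ and
satisfies $\E|V(s')-V'(s')|^p=w_p^p(\mu(s'),\mu'(s'))$. The argument above applies unchanged to any
such vectors: take $m=\min(V,V'+t/\gamma)$ and read the integrals over the inputs as expectations.
\end{remark}

\subsection{Supporting Lemmas}
The following fact is needed only for Corollary~\ref{cor:convergence}. \citet{luis2023} state a version
of it, and we prove it here for completeness.

\begin{lemma}\label{lem:independence}
Under Assumptions~\ref{as:independent} and~\ref{as:acyclic}, $V^\pi(s')$ is independent of
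$P^\pi(s'\mid s)$ for all $s,s'\in\St$.
\end{lemma}

\begin{proof}
Draw an edge $s\to s'$ whenever $\bar P(s'\mid s)>0$. Almost surely $P^\pi$ vanishes off these edges.
The rows of $P^\pi$ are independent and a simple cycle uses each row at most once, so every simple
cycle of this graph is present in $P^\pi$ with positive probability. Hence the loop at $s_T$ is the
only one.

If $s=s_T$, or if $s\to s'$ is not an edge, then $P^\pi(s'\mid s)$ is almost surely constant and the
claim is trivial. Otherwise $s$ lies outside the set $R$ of states reachable from $s'$, including $s'$
itself. By \eqref{eq:value}, $V^\pi(s')$ is almost surely a function of the rows indexed by $R$, and
these are independent of row $s$.
\end{proof}

\end{document}
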